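\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\clip}{\operatorname{clip}}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\hat}{\widehat}

\title{\Large On Doubly Robust and Personalized Evidence Synthesis\\ without Sign Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An effect estimator exhibits sign reversal if a better outcome for a treated patient can make the treatment look worse. Non-negative weighting prevents this, whereas regression and doubly robust estimators generally do not. We show that, when the target population overlaps with the studies, double robustness does not require sign reversal. Given an arbitrary regression algorithm and estimated weights, we construct an estimator that is monotone in every outcome on every data set, and that has the efficient influence function and the product remainder of double machine learning. The algorithm is a black box, trained on $N^{1-\gamma}$ of the $N$ units for any fixed $\gamma>0$, and needs no stability, linearity or complexity condition. This general construction is computationally infeasible, but for sparse regression two lasso fits suffice to remove sign reversal. We then show that the situation is different for individual patients. In the Gaussian linear model, sample-bounded regression is the unique minimax estimator among all estimators without sign reversal, including nonlinear ones. Avoiding sign reversal at a patient profile can inflate the risk exponentially in the number of covariates, and it forces a nonparametric rate even in a correctly specified model with two parameters.
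\end{abstract}

\section{Introduction}

Evidence synthesis combines data from several studies to estimate the effect of a treatment in a population of interest \citep{dahabreh2023}. A modest requirement for such an estimate is that evidence should count in the right direction: raising the outcome of a treated patient, or lowering that of a control, should never decrease it. Regression adjustment violates this requirement because its implied weights can be negative \citep{chattopadhyay2023}. \citet{shi2025} single out this sign-reversal phenomenon as an obstacle to transparent meta-analysis. They remove it with non-negative balancing weights, which they direct both at populations and at individual patient profiles. Their proposal raises the question of how much accuracy the requirement costs. Existing results leave this question open in three respects.

First, the methods known to avoid sign reversal make limited use of outcome modeling. Non-negative weights computed without outcomes are efficient under smoothness or complexity conditions on the functions being balanced \citep{wang2020}. Double machine learning needs no such conditions. It accepts any regression algorithm, and its remainder is the product of the errors of the weights and of the regression \citep{chernozhukov2018}. However, augmentation reintroduces negative weights \citep{bruns2025}, even when the initial weights and those of the regression are both non-negative \citep{arbour2025}. The last authors propose penalizing negative weights, trading them against imbalance. Bounded doubly robust estimators \citep{robins2007,tan2010} address a different property, since an estimate can stay within the range of the outcomes and still move in the wrong direction.

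Second, discussions of negative weights concern estimators that are linear in the outcomes. Sign reversal makes sense for every estimator. Linear estimators are nearly minimax over convex models when no sign restriction is imposed \citep{donoho1994,armstrong2021}, but this does not say whether a nonlinear estimator could avoid sign reversal more cheaply than non-negative weights do.

Third, sample-bounded regression discards units that are far from the target \citep[Theorems 1 and 4]{shi2025}. For a single patient profile it may discard almost all of them. One would like to know whether this loss is due to the method or to the requirement itself.

We address these questions by studying the class of all estimators without sign reversal. Our main result, Theorem~\ref{thm:main}, shows that under overlap this class contains an estimator with the first-order expansion and product remainder of double machine learning, for an arbitrary regression algorithm. To our knowledge, no estimator was previously known to have both properties. Theorem~\ref{thm:lasso} gives a computable counterpart for sparse models. Theorem~\ref{thm:minimax} shows that in convex Gaussian models nothing in the class improves substantially on non-negative weights, and that in linear models the estimator of \citet{shi2025} is uniquely optimal. Theorem~\ref{thm:patient} deduces the cost of personalization.

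Section~\ref{sec:setup} defines the estimand and the requirement. Section~\ref{sec:methods} constructs the estimators, and Section~\ref{sec:theory} states their properties. Section~\ref{sec:patient} treats optimality and personalization. All proofs are in the Supplementary Materials.

\section{Target estimand and assumptions}
\label{sec:setup}

We observe $N$ independent and identically distributed units from the combined study and target population. Unit $i$ has covariates $X_i$ and a label $D_i\in\{*,0,1\}$, which marks it as a target unit, a study control or a treated study unit. For study units we also observe an outcome $Y_i$. Until Section~\ref{sec:patient}, outcomes lie in $[0,1]$. Put
\[
f_z(x)=\E(Y\mid X=x,D=z),\qquad \psi_z=\E\{f_z(X)\mid D=*\}.
\]
Under conditional exchangeability across treatment groups and populations, the target average treatment effect is $\tau=\psi_1-\psi_0$.

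\begin{assumption}\label{as:overlap}
For a known $c>0$, $\Pr(D=j\mid X)\ge c$ almost surely for $j\in\{*,0,1\}$.
\end{assumption}

If this holds only on the support of the target and that support is known, the units outside it can be dropped first.

\begin{definition}
An estimator of $\tau$ is \emph{sign-preserving} if, for all values of the covariates, the labels and any auxiliary randomization, it is nondecreasing in each treated outcome and nonincreasing in each control outcome. An estimator of $\psi_z$ is sign-preserving if it uses only the outcomes of arm $z$ and is nondecreasing in each of them.
\end{definition}

The difference of sign-preserving estimators of $\psi_1$ and $\psi_0$ is sign-preserving for $\tau$. We therefore fix an arm $z$ and usually omit it from the notation. Write
\[
a_i=1\{D_i=*\},\qquad b_i=1\{D_i=z\},\qquad \omega(x)=\frac{\Pr(D=*\mid X=x)}{\Pr(D=z\mid X=x)}.
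\]
The efficient influence function of $\psi$ in the nonparametric model is
\begin{equation}\label{eq:eif}
\varphi_i=\frac{a_i\{f(X_i)-\psi\}+b_i\,\omega(X_i)\{Y_i-f(X_i)\}}{\Pr(D=*)}.
\end{equation}

\section{Methods}
\label{sec:methods}

\subsection{A method for arbitrary learners}
\label{sec:general}

The method has two inputs. The first is a vector of weights $\hat w_i\in[c,1/c]$, computed in any way from the covariates and labels, which estimates $\omega(X_i)$ in arm $z$. The second is a learner: any measurable rule that maps a sample with binary outcomes in arm $z$ to a function with values in $[0,1]$.

For a fixed regression function, the augmented weighting estimator is increasing in the outcomes. The difficulty lies with the outcomes used for training, because changing one of them can change the fit arbitrarily. We stabilize the fit, then correct the weights so that they balance its remaining variation, and finally give each training outcome enough direct weight to offset its indirect influence.

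Fix $\gamma\in(0,1)$ and put
\[
m=\lfloor N^{1-\gamma}\rfloor,\qquad K=4\lceil N^{4\gamma/5}\rceil,\qquad \ell=(\log N)^2.
\]
Divide the units by index into $K$ blocks of size $2m$ and an evaluation set $\cE$ of size $n=N-2Km$, so that $n/N\to1$. Within the blocks, replace $Y_i$ by $U_i=1\{Y_i\ge\zeta_i\}$, with $\zeta_i$ independent and uniform on $(0,1)$. This rounding is monotone, preserves $f$, and leaves binary outcomes unchanged. For vectors in $\R^{\cE}$, let $|\cdot|$ be the Euclidean norm, $\langle v,v'\rangle_b=\sum_{i\in\cE}b_iv_iv_i'$ and $|v|_b^2=\langle v,v\rangle_b$. We identify a function with the vector of its values on $\cE$.

Steps I--III are applied to each block separately. Let $\cU$ be the set of all possible binary outcome vectors of the block's units in arm $z$. Let $U\in\cU$ be the observed vector and $\dH$ the Hamming distance. Steps I and II are defined for every $u\in\cU$ and use no observed outcome.

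\paragraph{Step I: a stable regression.}
Split the block into a training half and a validation half, and write $u=(u^{\rm tr},u^{\rm val})$. Let $\hat f_s$ be the output of the learner on the training half when its outcomes are set to $s$. Define
\begin{align}
C_u(s)&=\sum_{i\text{ in validation},\ b_i=1}\{u_i-\hat f_s(X_i)\}^2+\ell\,\dH(s,u^{\rm tr}),\notag\\
F(u)&=\argmin_{g\in[0,1]^{\cE}}\ \max_s\Big\{\frac{cm}{8n}|g-\hat f_s|^2-C_u(s)\Big\}.\label{eq:F}
\end{align}
Thus $F(u)$ is a center of the fits that validate well and can be reached by changing few outcomes.

\paragraph{Step II: stable balancing weights.}
Put $k=\lceil3/\gamma\rceil$ and
\[
t=N^{-\gamma/4},\quad \lambda_r=N^{\gamma/2}(\log N)^r,\quad L_r=3^r\{1+\log(1/c)\},\quad L=L_k,\quad \nu=e^{-3L}.
\]
For $r=1,\dots,k$, let $\clip_r$ truncate each coordinate to $[-2L_{r-1},2L_{r-1}]$. A \emph{formula} is a finite expression built from leaves $tF(u')$, $u'\in\cU$, by addition, negation, halving and the maps $\clip_r$. If its leaves are indexed by $u_1,\dots,u_q$ from left to right, its cost at $u$ is
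\[
(\text{number of leaves and operations})+\dH(u,u_1)+\dH(u_1,u_2)+\dots+\dH(u_q,u).
\]
Let $\cV$ be the countable set of values of formulas. For nonzero $v\in\cV$, let $J_u(v)$ be the least cost at $u$ of a formula with value $v$, and set $J_u(0)=0$.

Start from $w_0(u)=\hat w$. For $r=1,\dots,k$, with $w=w_{r-1}(u)$, minimize
\begin{equation}\label{eq:Q}
Q_u(\pi)=\sum_{i\in\cE}\Big\{b_iw_i\E_\pi e^{v_i}-a_i\E_\pi v_i-\nu b_i\big(\log\E_\pi e^{v_i}-\E_\pi v_i\big)\Big\}+\lambda_r\E_\pi J_u(v)
\end{equation}
over probability distributions $\pi$ on $\{v\in\cV:\|v\|_\infty\le2L_{r-1}\}$. For $b_i=1$, set $w_{r,i}(u)=w_i\E_\pi e^{v_i}$ at the minimizer. Program~\eqref{eq:Q} is convex. Its first two terms are the dual objective of entropy balancing \citep{hainmueller2012}, and the third makes the resulting weights stable in $u$.

\paragraph{Step III: Lipschitz envelopes.}
For $r\in\{0,k\}$, form the augmented sum
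\[
S_r(u)=\sum_{i\in\cE}\big[a_iF_i(u)+b_iw_{r,i}(u)\{Y_i-F_i(u)\}\big].
\]
The statistic of the block is
\begin{equation}\label{eq:H}
H=\min_{r\in\{0,k\}}\ \max_{u\in\cU}\Big\{S_r(u)-\frac K2\dH(u,U)\Big\}.
\end{equation}
Both envelopes are needed. One overshoots by a multiple of the squared weighting error, and the other by a multiple of the squared regression error. The smaller overshoot is at most the product of the two errors.

\paragraph{Step IV: aggregation.}
Let $\bar H$ be the mean of the $K$ block statistics after the largest $K/4$ and smallest $K/4$ are removed. The estimator is
\begin{equation}\label{eq:est}
\hat\psi^{\uparrow}=\frac{1}{\max(1,\sum_{i\in\cE}a_i)}\Big\{\bar H+\sum_{i\notin\cE}b_iU_i-\frac{2Km}{n}\sum_{i\in\cE}b_iY_i\Big\}.
\end{equation}
The last two terms together have mean zero. They transfer a little weight from the evaluation set to the blocks.

Several ingredients come from elsewhere. The envelopes are those of \citet{mcshane1934}. Searching over neighboring data sets and aggregating over blocks are devices from differential privacy \citep{nissim2007,asi2020}. Step I is motivated by the extension theorem of \citet{kirszbraun1934}. Step II draws on $Q$-aggregation \citep{lecue2014}, description-length penalties \citep{barron1991} and iterative calibration \citep{hebert2018}.

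\subsection{A two-fit method for penalized regression}
\label{sec:twofit}

A much simpler construction is available when the learner is penalized least squares. Let $w_i\ge0$ be weights computed without outcomes and let $n^*=\sum_{i=1}^Na_i$. For $g$ in a class of functions with values in $[0,1]$ at the units of arm $z$, put
\begin{align*}
A(g)&=\frac1{n^*}\sum_{i=1}^N\big[a_ig(X_i)+b_iw_i\{Y_i-g(X_i)\}\big],\\
\mathcal L(g)&=\frac1{2n^*}\sum_{i=1}^Nb_iw_i\{Y_i-g(X_i)\}^2+\operatorname{pen}(g).
\end{align*}
The usual augmented estimator evaluates $A$ at the minimizer of $\mathcal L$. We use instead
\begin{equation}\label{eq:twofit}
\hat\psi^{\pm}=\tfrac12\inf_g\{A(g)+\mathcal L(g)\}+\tfrac12\sup_g\{A(g)-\mathcal L(g)\}.
\end{equation}
For fixed $g$, the derivative of $A(g)\pm\mathcal L(g)$ in $Y_i$ is $b_iw_i[1\pm\{Y_i-g(X_i)\}]/n^*\ge0$. Hence $\hat\psi^\pm$ is sign-preserving for any class and penalty chosen without outcomes. It is a central difference of $\eta\mapsto\inf_g\{\mathcal L(g)+\eta A(g)\}$, a device used for another purpose by \citet{laborieux2021}.

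\section{Theoretical results}
\label{sec:theory}

\subsection{Double robustness and efficiency}

The next assumption only names the errors of the two inputs.

\begin{assumption}\label{as:rates}
For sequences $\rho=\rho_N$ and $\varepsilon=\varepsilon_N\ge m^{-1/2}\log N$:
\begin{itemize}
\item[(a)] Weighting error: $N^{-1}\sum_{i=1}^Nb_i\{\hat w_i-\omega(X_i)\}^2=O_P(\rho^2)$.
\item[(b)] Regression error: on $m$ units with outcomes $U_i$, the learner returns $\hat f$ with $\|\hat f-f\|=O_P(\varepsilon)$, where $\|\cdot\|$ is the $L_2$ norm under the law of $X$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:main}
Fix $\gamma\in(0,1)$.
\begin{itemize}
\item[(a)] For $N\ge N_0(c,\gamma)$, the estimator $\hat\psi^\uparrow$ is sign-preserving, whatever the learner.
\item[(b)] Under Assumptions~\ref{as:overlap} and~\ref{as:rates},
\[
\hat\psi^\uparrow-\psi=\frac1N\sum_{i=1}^N\varphi_i+O_P\Big(\rho\,\varepsilon+\frac{\rho+\varepsilon+N^{-\gamma/10}}{\sqrt N}\Big).
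\]
\end{itemize}
In particular, $\hat\tau^\uparrow=\hat\psi_1^\uparrow-\hat\psi_0^\uparrow$ is consistent if, in each arm, either the weights or the learner are consistent. If in both arms $\rho\to0$, $\varepsilon\to0$ and $\rho\varepsilon=o(N^{-1/2})$, then $\sqrt N(\hat\tau^\uparrow-\tau)$ is asymptotically normal with mean zero and the efficient variance.
\end{theorem}

The estimator does not use $\rho$ or $\varepsilon$. The learner has to be accurate only on samples from the true distribution, and it may behave arbitrarily on the altered samples of Step I.

Suppose the weights converge at rate $N^{-\alpha_1}$ and the learner at rate $m^{-\alpha_2}$, with $\alpha_1,\alpha_2\in(0,1/2]$. For small enough $\gamma$, Theorem~\ref{thm:main} gives efficiency whenever $\alpha_1+\alpha_2>1/2$. This is the same condition as for double machine learning.

\subsection{Sparse outcome models}

The two-fit method needs no weighting model, allows partial overlap, and uses only summaries of the target. Let $B(x)\in[-1,1]^p$ be basis functions with $B_1=1$, where $p$ may grow with $N$. Put $\delta=A_0\{\log(pN)/N\}^{1/2}$. Choose $w$ to minimize $\sum_ib_iw_i^2$ subject to
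\begin{equation}\label{eq:balance}
0\le w_i\le1/c,\qquad \Big|\frac1{n^*}\sum_{i=1}^N(a_i-b_iw_i)B_j(X_i)B_{j'}(X_i)\Big|\le\delta\quad\text{for all }j,j'.
\end{equation}
In~\eqref{eq:twofit}, take $g=B^\top\beta$ and $\operatorname{pen}(g)=4\delta\|\beta\|_1$. The two optimizations are then lasso problems with linear constraints. If $n^*=0$ or~\eqref{eq:balance} is infeasible, set $\hat\psi^\pm=0$.

\begin{theorem}\label{thm:lasso}
Suppose that $\omega\le1/c$, $\Pr(D=*)\ge c$, and the smallest eigenvalue of $\E\{B(X)B(X)^\top\mid D=*\}$ is at least a constant $\kappa>0$. Suppose that $f=B^\top\beta^0$, where $\beta^0$ has $s$ nonzero entries and $s\delta\to0$. If $A_0$ is large enough in terms of $c$, then with probability tending to one $\sum_ib_iw_i^2\le\sum_ib_i\omega(X_i)^2$ and
\[
\Big|\hat\psi^\pm-\psi-\frac1{n^*}\sum_{i=1}^N\big[a_i\{f(X_i)-\psi\}+b_iw_i\{Y_i-f(X_i)\}\big]\Big|\le\frac{18s\delta^2}{\kappa}.
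\]
\end{theorem}

The remainder is $o(N^{-1/2})$ when $s\log(pN)=o(\sqrt N)$. For $p\ge N$, this is the sparsity condition of approximate residual balancing \citep{athey2018}, now met by an estimator that cannot reverse sign.

\section{Optimality of weighting and limits of personalization}
\label{sec:patient}

Overlap fails when the target is a single patient. The natural comparison is then with regression, which uses a model to borrow information from distant units. This section determines how much of that borrowing survives the sign requirement.

\subsection{Optimality among all sign-preserving estimators}

Condition on the covariates and labels, and now let $n$ be the number of observations. With individual-level data, let $W_i=Y_i$ for treated units and $W_i=-Y_i$ for controls. With aggregate-level data, let $W_i$ be the effect estimate of study $i$. In both cases, sign-preserving means nondecreasing in $W\in\R^n$.

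\begin{assumption}\label{as:gauss}
The $W_i$ are independent $\mathcal N(\mu_i,\sigma_i^2)$ variables with known $\sigma_i>0$, and $(\mu,\tau)$ belongs to a known convex set $\cM\subseteq\R^n\times\R$.
\end{assumption}

Let $R^\uparrow=\inf_T\sup_{\cM}\E(T-\tau)^2$, where $T$ ranges over all sign-preserving estimators. Define
\begin{equation}\label{eq:modulus}
\Omega=\sup_{(\mu,\tau),(\mu',\tau')\in\cM}\ \frac{(\tau'-\tau)_+^2}{4+\sum_i(\mu_i'-\mu_i)_+^2/\sigma_i^2}.
\end{equation}
Only observations whose means rise with the effect enter the denominator.

\begin{theorem}\label{thm:minimax}
Suppose Assumption~\ref{as:gauss} holds.
\begin{itemize}
\item[(a)] We have $0.8\,\Omega\le R^\uparrow\le\Omega$. Some estimator of the form $\text{constant}+\sum_iw_iW_i$ with $w\ge0$ has maximum risk at most $\Omega$.
\item[(b)] Let $\mu_i=\mathbf B_i^\top\beta$ and $\tau=\mathbf B^{*\top}\beta$, with $\beta\in\R^p$ unrestricted and $\mathbf B^*\ne0$. Consider the program
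\begin{equation}\label{eq:SB}
\min_w\Big\{\sum_i\sigma_i^2w_i^2:\ \sum_iw_i\mathbf B_i=\mathbf B^*,\ w\ge0\Big\}.
\end{equation}
If it is infeasible, $R^\uparrow=\infty$. Otherwise $R^\uparrow$ equals its value, and its solution gives the only sign-preserving minimax estimator $\sum_iw_iW_i$, up to null sets.
\end{itemize}
\end{theorem}

With a separate copy of the basis for each arm, including a constant, and with equal variances, \eqref{eq:SB} is the one-stage program of \citet{shi2025} with quadratic dispersion and exact balance. With study-level data, it is their second-stage program with variance scaling. Part (b) therefore characterizes their estimator: any other sign-preserving estimator, including one that uses the discarded units, has strictly larger maximum risk. Part (a) is a one-sided analogue of the theorem of \citet{donoho1994}, and its proof uses his reduction to line segments.

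\subsection{The cost of targeting a patient}

Consider one arm with $n$ independent units and $Y_i=f(X_i)+\epsilon_i$, where $X_i\in\R^d$ and the $\epsilon_i$ are standard normal and independent of the covariates. The estimand is the mean of $f$ over a known target, and $R^\uparrow$ is conditional on the covariates. The lower bounds carry over to treatment effects by fixing the regression function of the other arm.

\begin{theorem}\label{thm:patient}
\leavevmode
\begin{itemize}
\item[(a)] Let $f(x)=\beta_0+\beta_1|x-x^*|^2$, with $\beta_0\in\R$ and $|\beta_1|\le1$. Suppose $X$ has a density bounded above and away from zero on the ball of radius $2h_0$ about $x^*$. Suppose the target mean of $|X-x^*|^2$ is $h_n^2$, with $0\le h_n\le h_0$. Then, with probability tending to one, $R^\uparrow$ lies between two constant multiples of
\[
\frac{1}{n\max\{h_n,\ n^{-1/(4+d)}\}^d}.
\]
\item[(b)] Let $f$ be an unrestricted affine function, let $X_i\sim\mathcal N(0,I_d)$, and let the target be the profile $x^*$. For all $n$, $d$ and $\eta\in(0,1)$, with probability at least $1-\eta$,
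\[
R^\uparrow\ge\frac{\eta}{n}\exp(|x^*|^2/2).
\]
\end{itemize}
\end{theorem}

In part (a), least squares has risk of order $1/n$ for every target. For a single patient, the best sign-preserving risk is of order $n^{-4/(4+d)}$, the familiar rate for an arbitrary twice differentiable regression function. The lower bound applies to every larger model, including the linear model in the covariates and their squares. This extends the saturation of positive linear approximation \citep{korovkin1960} to nonlinear estimators. In part (b), least squares has risk close to $(1+|x^*|^2)/n$ when $n\gg d$. A typical patient has $|x^*|^2\approx d$, so the sample size needed without sign reversal is exponential in $d$.

\section{Concluding remarks}

The cost of avoiding sign reversal depends on the target. For an overlapping population, one can keep double robustness, the product remainder and semiparametric efficiency with an arbitrary learner. For a patient profile in a linear model, sample-bounded regression is already optimal, and its loss relative to least squares is unavoidable.

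Theorem~\ref{thm:main} establishes what is statistically possible, and is not a proposal for computation. Its construction calls the learner exponentially many times and has very large constants. It also assumes bounded outcomes and evaluates the learner on $N^{1-\gamma}$ rounded observations. We do not know whether these features are necessary. The two-fit estimator avoids the exhaustive search, the subsampling and the rounding, and it would be useful to find the widest class of learners for which this can be done.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Supplementary Materials}

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout this proof, $C$ denotes a constant depending only on $c$ and $\gamma$, and $N$ is large in terms of these. Until the last step we work with one block. All bounds are uniform in the choice of block. Put
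\[
\xi_i=a_i-b_i\omega_i,\qquad \Theta=|\hat w-\omega|_b,\qquad \Gamma=|F(U)-f|,\qquad \Lambda=\lambda_{k+1}/t.
\]
Note that $\Lambda=N^{3\gamma/4}(\log N)^{k+1}=o(K)$. The imbalance of a vector $v$ under weights $w$ is
\[
I_w(v)=\sum_{i\in\cE}(a_i-b_iw_i)v_i=\langle\xi,v\rangle+\langle\omega-w,v\rangle_b.
\]
We use the following elementary fact twice. Let $q$ be a linear map into a Euclidean space, and suppose $Q-\sigma|q(\cdot)|^2$ is convex on a convex set. If $x$ minimizes $Q$ on that set, then for every $x'$ in it,
\begin{equation}\label{eq:SC}
Q(x')\ge Q(x)+\sigma|q(x')-q(x)|^2.
\end{equation}

\begin{lemma}\label{lem:F}
For all $u,u'\in\cU$, $|F(u)-F(u')|^2\le A_F\,\dH(u,u')$, where $A_F=CN^\gamma\ell$. Under Assumptions~\ref{as:overlap} and~\ref{as:rates}, $\Gamma^2=O_P(N\varepsilon^2)$.
\end{lemma}

\begin{proof}
Let $\Psi_u(g)$ be the maximum in~\eqref{eq:F} and put $\sigma=cm/(8n)$. The function $\Psi_u(g)-\sigma|g|^2$ is a maximum of affine functions, and $|\Psi_u-\Psi_{u'}|\le\ell\,\dH(u,u')$. Apply~\eqref{eq:SC} to $\Psi_u$ and to $\Psi_{u'}$ and add. This gives $2\sigma|F(u)-F(u')|^2\le2\ell\,\dH(u,u')$, which is the first claim.

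For the second, condition on the training half. Put $\Delta_s=\hat f_s-f$ and $j_s=\dH(s,U^{\rm tr})$. For a validation unit, the variable
\[
b_i\big[\{U_i-\hat f_s(X_i)\}^2-\{U_i-f(X_i)\}^2\big]
\]
is bounded in absolute value by $2|\Delta_s(X_i)|\le2$. Its mean lies in $[c\|\Delta_s\|^2,\|\Delta_s\|^2]$. Let $Z_s$ be its sum over the validation half. Apply Bernstein's inequality to $Z_s$ and to $|\Delta_s|^2$, with failure probability $N^{-2(1+j_s)}$ for each tail. At most $m^j$ vectors $s$ have $j_s=j$, and $\log N=o(\ell)$. Hence, with probability tending to one, for all $s$,
\begin{gather*}
\tfrac c2m\|\Delta_s\|^2-\tfrac\ell2(1+j_s)\le Z_s\le2m\|\Delta_s\|^2+\tfrac\ell2(1+j_s),\\
\sigma|\Delta_s|^2\le\tfrac c4m\|\Delta_s\|^2+\tfrac\ell2(1+j_s).
\end{gather*}
Let $C^\circ$ be the validation sum of squares of $f$, so that $C_U(s)=C^\circ+Z_s+\ell j_s$. The displayed bounds give $\Psi_U(f)+C^\circ\le\ell$. Taking $s=U^{\rm tr}$ in the maximum gives
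\[
\Psi_U\{F(U)\}+C^\circ\ge\sigma|F(U)-\hat f_s|^2-2m\|\Delta_s\|^2-\ell.
\]
Since $F(U)$ minimizes $\Psi_U$, we obtain $|F(U)-\hat f_s|^2\le CN(\|\Delta_s\|^2+\ell/m)$. The same bound holds for $|\Delta_s|^2$. Assumption~\ref{as:rates}(b) and $\ell/m\le\varepsilon^2$ complete the proof.
\end{proof}

The cost function of Step II has the following properties.
\begin{itemize}
\item[(J1)] $|J_u(v)-J_{u'}(v)|\le2\dH(u,u')$.
\item[(J2)] $J_u(v+v')\le J_u(v)+J_u(v')+1$, and each unary operation adds at most one to $J_u$.
\item[(J3)] $J_u[t\{F(u')-F(u)\}]\le4+2\dH(u,u')$.
\item[(J4)] For $j\ge1$, at most $N^j$ vectors have $J_u(v)=j$.
\end{itemize}
The first three follow from the definition and the triangle inequality. For (J4), write a formula in prefix notation. Before each leaf, list the coordinates that must be flipped to reach its index from the preceding one, starting at $u$. At the end, list the flips that return to $u$. A formula of cost $j$ is determined by this word, which has length $j$ in an alphabet of at most $2m+k+4\le N$ letters.

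From now on, write $J=J_U$ and $\alpha=e^{-L}/8$.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{as:overlap}, with probability tending to one,
\begin{equation}\label{eq:event}
\langle\xi,v\rangle\le\frac\alpha2|v|_b^2+\ell J(v)\qquad\text{for all $v\in\cV$ with }\|v\|_\infty\le L.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the block and on the evaluation covariates. This fixes $F$, $\cV$ and $J$, none of which uses the evaluation labels. Those labels remain independent, with $\E\xi_i=0$ and $\E b_i\ge c$. For fixed $v$, the variable $Z_i=\xi_iv_i-\alpha b_iv_i^2/2$ satisfies $\E Z_i\le-c\alpha v_i^2/2$ and $|Z_i|\le C|v_i|\le CL$. For a sufficiently small constant $\theta>0$,
\[
\E e^{\theta Z_i}\le1+\theta\,\E Z_i+\theta^2\,\E Z_i^2\le1.
\]
Thus $\Pr\{\sum_iZ_i>\ell J(v)\}\le e^{-\theta\ell J(v)}$. The claim is trivial for $v=0$. By (J4), the total failure probability is at most $\sum_{j\ge1}N^je^{-\theta\ell j}\to0$.
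\end{proof}

The next lemma is the central step. It shows that the corrected weights are positive and stable, are as accurate as the initial weights, and balance every change in the fit up to a multiple of the number of outcomes changed.

\begin{lemma}\label{lem:w}
\leavevmode
\begin{itemize}
\item[(a)] The weights of Step II are well defined and satisfy $|\log w_{r,i}(u)|\le L_r$ for $b_i=1$. For all $u,u'$, $|w_k(u)-w_k(u')|_b^2\le A_w\,\dH(u,u')$, where $A_w=C\lambda_k$.
\item[(b)] Under Assumption~\ref{as:overlap}, on the event~\eqref{eq:event}, $|w_k(U)-\omega|_b\le C\Theta$ and
\[
I_{w_k(U)}\{F(u)-F(U)\}\le C\Lambda\,\dH(u,U)\qquad\text{for all }u\in\cU.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) By (J4), the sublevel sets of $\pi\mapsto\E_\pi J_u$ are tight, and they are closed by Fatou's lemma. The other terms of~\eqref{eq:Q} are bounded and continuous in $\pi$, so a minimizer exists. Put $q(\pi)=\E_\pi e^v$ and $\sigma=\nu e^{-2L}/2$. Every term of $Q_u$ is linear in $\pi$ except $-\nu\sum_ib_i\log q_i$. Hence $Q_u-\sigma|q|_b^2$ is convex, and the optimal $q_i$ is unique when $b_i=1$. The bound on $\log w_r$ follows by induction from $L_{r-1}+2L_{r-1}=L_r$.

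Let $w,w'$ be the weights entering round $r$ at $u,u'$, and let $q,q'$ be the optimal values. Adding~\eqref{eq:SC} for $Q_u$ and $Q_{u'}$ and using (J1) gives
\[
2\sigma|q-q'|_b^2\le\langle w-w',q'-q\rangle_b+4\lambda_r\dH(u,u').
\]
Since all weights and factors are bounded,
\[
|w_r(u)-w_r(u')|_b^2\le C\{|w-w'|_b^2+\lambda_r\dH(u,u')\}.
\]
The initial weights do not depend on $u$, and $k$ is a constant, so (a) follows.

(b) All quantities are now evaluated at $U$. For $r=0,\dots,k$, define
\[
G_r=\sup\Big\{I_{w_r}(v)-\alpha|v|_b^2-\tfrac12\lambda_{r+1}J(v):\ v\in\cV,\ \|v\|_\infty\le L\Big\}\ge0.
\]
By~\eqref{eq:event} and the Cauchy--Schwarz inequality, $G_0\le\Theta^2/(2\alpha)\le CN$. We show that $G_r$ contracts. Fix a round $r\ge1$, with entering weights $w=w_{r-1}$ and minimizer $\pi$.

\emph{Comparison with no correction.} Since $\log x\le x-1$,
\[
\log\E_\pi e^{v_i}-\E_\pi v_i\le\E_\pi(e^{v_i}-1-v_i).
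\]
Also $\nu\le w_i/2$ and $\frac12w_i(e^{v_i}-1-v_i)\ge\frac14e^{-L_r}v_i^2\ge2\alpha v_i^2$. Comparing $\pi$ with the point mass at zero therefore yields
\[
2\alpha\E_\pi|v|_b^2+\lambda_r\E_\pi J(v)\le\E_\pi I_w(v).
\]
By the definition of $G_{r-1}$,
\begin{equation}\label{eq:basic}
\alpha\E_\pi|v|_b^2+\tfrac12\lambda_r\E_\pi J(v)\le G_{r-1}.
\end{equation}

\emph{Comparison with a further correction.} Fix a nonzero $v'\in\cV$ with $\|v'\|_\infty\le1$. For $v\sim\pi$, let $\pi^+$ be the law of $v+v'$ and $\pi'$ the law of $\clip_r(v+v')$. Then $\pi'$ is feasible. Let $Q^\circ$ denote~\eqref{eq:Q} without its penalty. Translation leaves $\log\E e^{v_i}-\E v_i$ unchanged, and $e^x-1\le x+x^2$ for $|x|\le1$. Hence
\begin{equation}\label{eq:shift}
Q^\circ(\pi^+)-Q^\circ(\pi)\le-I_{w_r}(v')+e^L|v'|_b^2.
\end{equation}
Let $o=v+v'-\clip_r(v+v')$, so that $|o_i|\le|v_i'|$. We claim that
\begin{equation}\label{eq:clip}
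Q^\circ(\pi')-Q^\circ(\pi^+)\le\E_\pi\langle\xi,o\rangle.
\end{equation}
To see this, substitute $a_i=\xi_i+b_i\omega_i$ in $Q^\circ$. The terms involving $\xi$ contribute the right side of~\eqref{eq:clip}. For $b_i=1$, consider the function $x\mapsto w_ie^x-\omega_ix$. If $x\ge2L_{r-1}$, then $w_ie^x\ge e^{L_0}\ge e\,\omega_i$, so its derivative is at least $c/2$. If $x\le-2L_{r-1}$, then $w_ie^x\le\omega_i/e$, so its derivative is at most $-c/2$. Clipping thus lowers its expectation by at least $(c/2)\E_\pi|o_i|$. All arguments lie in $[-L,L]$, so the term multiplied by $\nu$ changes by at most
\[
\nu(e^{2L}+1)\E_\pi|o_i|\le(c/2)\E_\pi|o_i|.
\]
This proves~\eqref{eq:clip}.

By (J2) and $J(v')\ge1$, we have $J(o)\le2J(v)+7J(v')$ and $J\{\clip_r(v+v')\}\le J(v)+3J(v')$. Apply~\eqref{eq:event} to $o$, and combine \eqref{eq:shift} and~\eqref{eq:clip} with $Q_U(\pi')\ge Q_U(\pi)$. Since $7\ell\le\lambda_r$,
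\begin{equation}\label{eq:foc}
I_{w_r}(v')\le(e^L+1)|v'|_b^2+4\lambda_rJ(v')+2\ell\,\E_\pi J(v).
\end{equation}

\emph{Contraction.} Choose a constant integer $n_0$ with $2^{-n_0}L\le1$ and $2^{-n_0}(e^L+1)\le\alpha$. For nonzero $g\in\cV$ with $\|g\|_\infty\le L$, apply~\eqref{eq:foc} to $v'=2^{-n_0}g$, whose cost is at most $(1+n_0)J(g)$. This gives
\[
I_{w_r}(g)\le\alpha|g|_b^2+C\lambda_rJ(g)+C\ell\,\E_\pi J(v).
\]
For large $N$, $C\lambda_r\le\lambda_{r+1}/2$. Together with~\eqref{eq:basic}, this shows that
\[
G_r\le C\ell\,\E_\pi J(v)\le\frac{C\ell}{\lambda_r}G_{r-1}\le N^{-\gamma/3}G_{r-1}.
\]
Since $k\ge3/\gamma$, we conclude that $G_k\le C$.

Inequality~\eqref{eq:basic} also gives $|w_r-w_{r-1}|_b^2\le C\E_\pi|v|_b^2\le CG_0\le C\Theta^2$, which proves the first assertion of (b). For the second, let $u\ne U$ and use $v=t\{F(u)-F(U)\}$ in the definition of $G_k$. By Lemma~\ref{lem:F} and (J3),
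\[
t\,I_{w_k}\{F(u)-F(U)\}\le C(1+t^2A_F+\lambda_{k+1})\dH(u,U)\le C\lambda_{k+1}\dH(u,U).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose an evaluation outcome in arm $z$ increases by $\eta>0$. By Lemma~\ref{lem:w}(a), every $S_r(u)$ in every block increases by at least $e^{-L}\eta$. So does each block statistic, and so does $\bar H$. The last term in~\eqref{eq:est} subtracts $(2Km/n)\eta$, which is smaller for large $N$.

Now suppose a block outcome increases. Either $U$ is unchanged, or one $U_i$ moves from zero to one. In the latter case, only the statistic of that block changes, and by~\eqref{eq:H} it changes by at most $K/2$. When one number in a list changes, all order statistics move in the same direction and their changes sum to its change. Hence $\bar H$, which averages $K/2$ order statistics, changes by at most one. The term $\sum_{i\notin\cE}b_iU_i$ increases by one, so $\hat\psi^\uparrow$ does not decrease.

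(b) Put $\epsilon_i=b_i\{Y_i-f(X_i)\}$ and $S^*=\sum_{i\in\cE}(a_if_i+\omega_i\epsilon_i)$. For $r\in\{0,k\}$,
\[
S_r(U)-S^*=\langle w_r(U)-\omega,\epsilon\rangle_b+\langle\xi,F(U)-f\rangle+\langle\omega-w_r(U),F(U)-f\rangle_b.
\]
The first term is centered given everything except the evaluation outcomes, with variance at most $|w_r(U)-\omega|_b^2$. The second is centered given the block and the evaluation covariates, with variance at most $C\Gamma^2$. The third is bounded by the Cauchy--Schwarz inequality. Since $\Theta=O_P(\sqrt N\rho)$, Lemmas~\ref{lem:F}--\ref{lem:w} give
\begin{equation}\label{eq:Sr}
S_r(U)-S^*=O_P(\chi_N),\qquad \chi_N=N\rho\varepsilon+\sqrt N(\rho+\varepsilon).
\end{equation}

We next bound the envelopes. For $u\ne U$, write $j=\dH(u,U)$, $\Delta F=F(u)-F(U)$ and $\Delta w=w_k(u)-w_k(U)$. Applying~\eqref{eq:event} to $t\Delta F$, and using (J3) and Lemma~\ref{lem:F},
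\begin{equation}\label{eq:inc0}
S_0(u)-S_0(U)=\langle\xi,\Delta F\rangle+\langle\omega-\hat w,\Delta F\rangle_b\le C\Lambda j+\Theta\sqrt{A_Fj}.
\end{equation}
For the corrected weights,
\[
S_k(u)-S_k(U)=\langle\Delta w,\epsilon\rangle_b+I_{w_k(U)}(\Delta F)-\langle\Delta w,\Delta F\rangle_b-\langle\Delta w,F(U)-f\rangle_b.
\]
By Hoeffding's inequality, the first term exceeds $|\Delta w|_b\sqrt{\ell j}$ with conditional probability at most $e^{-2\ell j}$. There are at most $N^j$ vectors $u$ at distance $j$. With probability tending to one, the first term is therefore at most $\sqrt{A_w\ell}\,j\le C\Lambda j$ for all $u$. The second is at most $C\Lambda j$ by Lemma~\ref{lem:w}(b). The third is at most $\sqrt{A_wA_F}\,j\le C\Lambda j$. Hence
\begin{equation}\label{eq:inck}
S_k(u)-S_k(U)\le C\Lambda j+\Gamma\sqrt{A_wj}.
\end{equation}
For large $N$, $C\Lambda\le K/4$, and $x\sqrt j-Kj/4\le x^2/K$ for all $j\ge0$. By~\eqref{eq:inc0} and~\eqref{eq:inck}, the two maxima in~\eqref{eq:H} lie in
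\[
\big[S_0(U),\ S_0(U)+\Theta^2A_F/K\big]\quad\text{and}\quad\big[S_k(U),\ S_k(U)+\Gamma^2A_w/K\big].
\]
The smaller of the two lengths is at most their geometric mean, $\Theta\Gamma\sqrt{A_FA_w}/K\le\Theta\Gamma$. Thus
\[
\min\{S_0(U),S_k(U)\}\le H\le\max\{S_0(U),S_k(U)\}+\Theta\Gamma,
\]
and~\eqref{eq:Sr} gives $H-S^*=O_P(\chi_N)$.

Finally, we aggregate. Given $\eta>0$, choose $M$ so that $\Pr(|H-S^*|>M\chi_N)\le\eta$ for each block and all large $N$. By Markov's inequality, with probability at least $1-4\eta$ no more than $K/4$ blocks violate this bound. In that case $|\bar H-S^*|\le M\chi_N$. The last two terms in~\eqref{eq:est} have total mean zero and variance $O(Km)=O(N^{1-\gamma/5})$. Therefore
\[
\hat\psi^\uparrow-\psi=\frac{\Pr(D=*)\sum_{i\in\cE}\varphi_i+O_P(\chi_N+N^{1/2-\gamma/10})}{n\Pr(D=*)\{1+O_P(N^{-1/2})\}}.
\]
The $\varphi_i$ are bounded and centered, so their averages over $\cE$ and over all units differ by $O_P(\sqrt{Km}/N)$. This proves the expansion. The remaining claims follow from the law of large numbers and the central limit theorem, since both errors in Assumption~\ref{as:rates} are always bounded.
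\end{proof}

\subsection{Proof of Theorem~\ref{thm:lasso}}

\begin{proof}
Let $\Sigma=\E\{B(X)B(X)^\top\mid D=*\}$, and put
\[
\Sigma_w=\frac1{n^*}\sum_ib_iw_iB(X_i)B(X_i)^\top,\qquad \vartheta=\frac1{n^*}\sum_ib_iw_i\{Y_i-f(X_i)\}B(X_i).
\]
For large $A_0$, Hoeffding's inequality and a union bound show that, with probability tending to one, $n^*\ge cN/2$, the weights $\omega(X_i)$ satisfy~\eqref{eq:balance}, and the second moments of $B$ in the target sample are within $\delta$ of $\Sigma$ entrywise. On this event, $\sum_ib_iw_i^2\le\sum_ib_i\omega(X_i)^2$ and $\Sigma_w$ is within $2\delta$ of $\Sigma$ entrywise. The weights are bounded and do not use outcomes, so the same argument gives $\|\vartheta\|_\infty\le\delta$ with probability tending to one.

For $g=B^\top(\beta^0+v)$, put $P_\pm(v)=\mathcal L(g)-\mathcal L(f)\pm\{A(g)-A(f)\}$. Then
\[
\hat\psi^\pm-A(f)=\tfrac12\inf P_+-\tfrac12\inf P_-.
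\]
Both infima are at most zero because $v=0$ is feasible. Since $B_1=1$, \eqref{eq:balance} gives $|A(g)-A(f)|\le\delta\|v\|_1$. With $S$ the support of $\beta^0$, it follows that
\[
P_\pm(v)\ge\tfrac12v^\top\Sigma_wv+2\delta\|v_{S^c}\|_1-6\delta\|v_S\|_1.
\]
If the right side is negative, then $\|v\|_1\le4\|v_S\|_1\le4\sqrt s\,|v|$. In that case, for large $N$,
\[
v^\top\Sigma_wv\ge(\kappa-32s\delta)|v|^2\ge\kappa|v|^2/2,
\]
and so $P_\pm(v)\ge\kappa|v|^2/4-6\delta\sqrt s\,|v|\ge-36s\delta^2/\kappa$. Both infima thus lie in $[-36s\delta^2/\kappa,0]$, which proves the bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Dividing $W_i$ by $\sigma_i$ preserves monotonicity, so we take $\sigma_i=1$. The following lemma adapts an argument of \citet{karlin1956}.

\begin{lemma}\label{lem:KR}
Let $\mathcal I$ be a closed interval, and suppose $|\{\mu(h')-\mu(h)\}_+|\le h'-h$ for $h<h'$ in $\mathcal I$. Under $\Pr_h$, let $W\sim\mathcal N\{\mu(h),I_n\}$ and $Z\sim\mathcal N(h,1)$. For every sign-preserving $T$, there is a function $S$ such that, for all $h\in\mathcal I$,
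\begin{align*}
\Pr\nolimits_h\{S(Z)>x\}&\le\Pr\nolimits_h(T>x)\quad\text{for }x\ge h,\\
\Pr\nolimits_h\{S(Z)<x\}&\le\Pr\nolimits_h(T\le x)\quad\text{for }x\le h.
\end{align*}
Consequently $\E_h\{S(Z)-h\}^2\le\E_h(T-h)^2$.
\end{lemma}

\begin{proof}
Put $q(h,x)=\Phi^{-1}\{\Pr_h(T>x)\}$, where $\Phi$ is the standard normal distribution function. Let $h<h'$. Replacing $\mu(h')$ by its coordinatewise maximum with $\mu(h)$ can only increase the probability that $T>x$. This maximum is within distance $h'-h$ of $\mu(h)$. The Neyman--Pearson lemma therefore gives
\begin{equation}\label{eq:NP}
q(h',x)\le q(h,x)+h'-h.
\end{equation}
Since $q$ is nonincreasing in $x$, the function $\theta(x)=x-q(x,x)$ is nondecreasing on $\mathcal I$. Define $S(y)=\sup\{x\in\mathcal I:\theta(x)<y\}$, with value $\inf\mathcal I$ if the set is empty. For $x\in\mathcal I$, $S(Z)>x$ implies $Z>\theta(x)$, and $S(Z)<x$ implies $Z\le\theta(x)$. Moreover,
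\[
\Pr\nolimits_h\{Z>\theta(x)\}=\Phi\{h-x+q(x,x)\}.
\]
By~\eqref{eq:NP}, this is at most $\Pr_h(T>x)$ when $x\ge h$, and at least $\Pr_h(T>x)$ when $x\le h$. For $x\notin\mathcal I$ the claims are trivial. Integrating the tails gives the risk inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(a) Take two points of $\cM$ with difference $(v,\Delta)$, where $\Delta>0$, and any $M>|v_+|$. Parametrize the segment between them as its midpoint plus $h(v,\Delta)/M$, with $|h|\le M/2$. Lemma~\ref{lem:KR} applies after an increasing affine rescaling of the estimator. The minimax squared error for a unit-variance normal mean in $[-x,x]$ is at least $0.8x^2/(1+x^2)$ \citep{donoho1990}. Hence $R^\uparrow\ge0.8\Delta^2/(4+M^2)$. Letting $M\downarrow|v_+|$ and taking the supremum gives the lower bound.

For the upper bound, assume $\Omega<\infty$. Let $\mathcal K$ be the compact convex set of $(\eta,w)\in[0,\infty)^{1+n}$ with $\eta^2+|w|^2\le\Omega$. For every $(v,\Delta)$ in the convex set $\cM-\cM$,
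\[
\max_{\mathcal K}\,(2\eta+w^\top v-\Delta)=\{\Omega(4+|v_+|^2)\}^{1/2}-\Delta\ge0.
\]
The objective is affine in each argument, so the minimax theorem \citep{sion1958} provides one $(\eta,w)\in\mathcal K$ with $\Delta-w^\top v\le2\eta$ on all of $\cM-\cM$. Thus $\tau-w^\top\mu$ ranges over an interval of length at most $2\eta$. Adding its midpoint to $w^\top W$ gives an estimator with risk at most $\eta^2+|w|^2\le\Omega$.

(b) If~\eqref{eq:SB} is infeasible, Farkas' lemma gives $\lambda$ with $\mathbf B_i^\top\lambda\le0$ for all $i$ and $\mathbf B^{*\top}\lambda>0$. Scaling $\lambda$ shows that $\Omega=\infty$.

Otherwise let $w$ be the solution, so that $w^\top W$ has constant risk $|w|^2>0$. The Karush--Kuhn--Tucker conditions give $w_i=(\mathbf B_i^\top\lambda)_+$ for some $\lambda$, and hence $\mathbf B^{*\top}\lambda=|w|^2$. Let $T$ be sign-preserving with risk at most $|w|^2$ everywhere. It suffices to show that $T=w^\top W$ almost surely.

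Fix $\beta$. Apply Lemma~\ref{lem:KR} to $T'=(T-\mathbf B^{*\top}\beta)/|w|$ along the line $\beta+h\lambda/|w|$, $h\in\R$. The resulting $S(Z)$ has risk at most one for every $h$. The estimator $Z$ of a normal mean is admissible under squared error \citep{hodges1951}. It follows that $S(Z)=Z$ almost surely, since otherwise their average would have risk below one everywhere. At $h=0$, both tails of $T'$ are therefore at least those of a standard normal variable, while $\E T'^2\le1$. So $T'$ is standard normal. As $\beta$ was arbitrary, $T$ is unbiased.

At $\beta=0$, put $g=\E(TW)$. Each $g_i$ is non-negative, because $T$ is nondecreasing in $W_i$ and the coordinates are independent and centered. Differentiating $\E_\beta T=\mathbf B^{*\top}\beta$ at zero, which is permitted because $T$ is square integrable, gives $\sum_ig_i\mathbf B_i=\mathbf B^*$. Thus $g$ is feasible in~\eqref{eq:SB}. Finally,
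\[
|w|^2\ge\E T^2=|g|^2+\E(T-g^\top W)^2.
\]
This forces $g=w$ and $T=w^\top W$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:patient}}

\begin{proof}
(a) Put $\bar h=\max\{h_n,n^{-1/(4+d)}\}$, so that $n\bar h^d\to\infty$. With probability tending to one, the ball $\{|x-x^*|\le\bar h\}$ and the shell $\{\bar h<|x-x^*|\le2\bar h\}$ each contain between two constant multiples of $n\bar h^d$ units. By Theorem~\ref{thm:minimax}(a), it suffices to bound $\Omega$ on this event. The difference of two regression functions is $v(x)=\beta_0+\beta_1|x-x^*|^2$ with $|\beta_1|\le2$, and their estimands differ by $\Delta=\beta_0+\beta_1h_n^2$.

For the lower bound, take $v(x)=2\bar h^2-|x-x^*|^2$. Then $\Delta\ge\bar h^2$ and $\sum_iv(X_i)_+^2\le Cn\bar h^{4+d}$. Since $n\bar h^{4+d}\ge1$, $\Omega$ is at least a constant multiple of $1/(n\bar h^d)$.

For the upper bound, let $\Delta>0$. If $\beta_1\ge0$, then $v\ge\Delta$ on the shell. If $\beta_1<0$ and $\Delta\ge4(\bar h^2-h_n^2)$, then $v\ge\Delta/2$ on the ball. In both cases the ratio in~\eqref{eq:modulus} is at most $C/(n\bar h^d)$. In the remaining case $\bar h>h_n$, so $\bar h=n^{-1/(4+d)}$, and the ratio is at most $\Delta^2/4\le4\bar h^4=4/(n\bar h^d)$.

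(b) By Theorem~\ref{thm:minimax}(b), either $R^\uparrow=\infty$, or $R^\uparrow=|w|^2$ for some $w\ge0$ with $\sum_iw_i=1$ and $\sum_iw_iX_i=x^*$. In the second case, put $y_i=x^{*\top}(X_i-x^*)/2$. Then
\[
1=\sum_iw_i(1+y_i)\le\sum_iw_ie^{y_i}\le|w|\Big(\sum_ie^{2y_i}\Big)^{1/2}.
\]
In both cases, therefore, $R^\uparrow\ge1/\sum_ie^{2y_i}$. Since $\E e^{2y_i}=\exp(-|x^*|^2/2)$, Markov's inequality completes the proof.
\end{proof}

\end{document}
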